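# A Sharp One-Nat Threshold for Approximate MaxEnt Inverse Optimal Control with Regression on the Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate maximum entropy inverse optimal control (MaxEnt IOC) computes soft values by a backward pass of regressions. Its guarantee requires concentrability and a good fit of every Bellman target. We determine when both requirements can be dropped, assuming that the demonstrator follows the model and that the regressions are least-squares fits over convex classes on the demonstrations. The answer depends on $\Delta$, the largest pointwise error of a function in the class that is accurate on the demonstrations.

Let $T$ be the horizon and let $\varepsilon$, the total approximation and estimation error, be sufficiently small. If $\Delta<1$, selecting the reward by held-out likelihood gives excess loss $O(\varepsilon^2/(1-\Delta)^3)$. If $1\le\Delta\le2$, the factor multiplying $\varepsilon^2$ is $O(T^3e^{4(\Delta-1)^4T})$. Both the threshold 1 and the power 4 are optimal for this backward pass: it can fail with $e^{\Omega((\Delta-1)^4T)}$ demonstrations on an exactly realizable problem with three states per step. For discount factors $\gamma\to1$, the critical radius of stationary-weighted soft fitted Q-iteration is $1+\Theta((1-\gamma)^{1/4})$.

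## 1 Introduction

Huang, Farahmand, Kitani and Bagnell [1] extend MaxEnt IOC [2] to large state spaces by replacing each step of soft value iteration with a regression. Their excess loss bound has the two ingredients usual in approximate dynamic programming [3]. One is the distance from each fitted function to its Bellman target, which is controlled when the function class is nearly closed under the Bellman operator. The other is a set of concentrability coefficients, which compare the regression distribution with the state distributions of all policies. Their Remark 3 names these as the two ways in which the backward pass may fail.

Their footnote 2 suggests taking the regression samples from the demonstrations. This choice can cover other policies very poorly, but it has a compensating feature. At the true reward the demonstrations are on-policy, and on-policy least squares does not amplify errors in policy evaluation [4]. One may therefore hope to discard both ingredients and ask only that the class approximate the true value functions. The obstacle is that the soft maximum is nonlinear.

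Our first contribution is to show that the hope is justified as long as pointwise errors stay below one nat, that is, a factor of $e$ in the partition function. The reason is elementary: $(\log z)^2$ is convex exactly for $z\le e$. The resulting bound covers both the fitted policy and the recovered reward, provided that the demonstrator follows the model and the reward is selected by likelihood.

Our second contribution is a matching example. If errors of $1+\delta$ nats are allowed, the backward pass can turn sampling noise into a constant error, amplifying it at rate $\Theta(\delta^4)$ per step. This happens even though the classes are one-dimensional, they contain the true values for every candidate reward, and concentrability is bounded.

## 2 IOC with Regression on the Demonstrations

Consider a $\theta$-MDP with state space $\mathcal X$, finite action set $\mathcal A$, transition kernel $\mathcal P$ and horizon $T\ge2$. The time step is part of the state. Rewards are $r_\theta=\langle\theta,g\rangle$, with bounded features $g$ and $\theta\in\Theta\subset\mathbb R^d$. Starting from $V_{T+1,\theta}=0$, define

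$$Q_{t,\theta}=r_\theta+\mathcal PV_{t+1,\theta},\qquad V_{t,\theta}(x)=\operatorname{soft\,max}Q_{t,\theta}(x,\cdot)\triangleq\log\frac1{|\mathcal A|}\sum_a e^{Q_{t,\theta}(x,a)},$$

and $\pi_{t,\theta}(a|x)\propto e^{Q_{t,\theta}(x,a)}$. The normalization by $|\mathcal A|$ shifts the values of [1] by known constants.

Throughout, the demonstrator is $\pi^*=\pi_{\theta^*}$ for some $\theta^*\in\Theta$. Let $\zeta_t$ be the law of $Z_t=(X_t,A_t)$ under $\pi^*$, let $\|\cdot\|_t$ be the norm of $L^2(\zeta_t)$, and let $\bar b=\mathbb E\sum_tg(Z_t)$. We use the loss of [1] without regularization, $L(\theta)=\log\mathcal Z_\theta-\langle\theta,\bar b\rangle$, where $\log\mathcal Z_\theta=\mathbb EV_{1,\theta}(X_1)+T\log|\mathcal A|$. By telescoping, $L(\theta)$ is the expected negative log-likelihood of $\pi_\theta$. The excess loss is therefore

$$\mathcal E(\theta)\triangleq L(\theta)-L(\theta^*)=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\pi_t^*(\cdot|X_t)\,\|\,\pi_{t,\theta}(\cdot|X_t)\big).\tag{1}$$

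For each $t$, let $\mathcal F_t$ be a convex class of bounded functions, closed in $L^2(\zeta_t)$, and let $\Pi_t$ be the projection onto it. Algorithm 1 is the backward pass of [1] in constrained form, run on $n$ independent demonstrations.

> **Algorithm 1 – Backward pass on the demonstrations**
>
> $\hat V_{T+1,\theta}\leftarrow0$
>
> **for** $t=T,\dots,1$ **do**
>
> $\quad\hat Q_{t,\theta}\leftarrow\operatorname{argmin}_{h\in\mathcal F_t}\sum_{i=1}^n\big|h(Z_t^{(i)})-r_\theta(Z_t^{(i)})-\hat V_{t+1,\theta}(X_{t+1}^{(i)})\big|^2$
>
> $\quad\hat V_{t,\theta}\leftarrow\operatorname{soft\,max}\hat Q_{t,\theta},\qquad\hat\pi_{t,\theta}\propto\exp\hat Q_{t,\theta}$
>
> **end for**

Let $\hat{\mathcal E}(\theta)$ be the sum in (1) with $\hat\pi_\theta$ in place of $\pi_\theta$. Thus $\mathcal E$ measures the reward and $\hat{\mathcal E}$ measures the fitted policy. With an exact forward pass and exact $\bar b$, the outer loop of [1] seeks a zero of

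$$D(\theta)=\mathbb E_{\hat\pi_\theta}\sum_tg(Z_t)-\bar b.$$

Write $\tilde Q_{t,\theta}=r_\theta+\mathcal P\hat V_{t+1,\theta}$ for the Bellman target. For any sequence of functions $\hat Q_{t,\theta}\in\mathcal F_t$, define the total error

$$\varepsilon(\theta)=\sum_{t=1}^T\Big(\|Q_{t,\theta}-\Pi_tQ_{t,\theta}\|_t+\|\hat Q_{t,\theta}-\Pi_t\tilde Q_{t,\theta}\|_t\Big).\tag{2}$$

The first term is the approximation error of the *true* value function, and the second is estimation error. Unlike the regression error $\|\hat Q_t-\tilde Q_t\|$ of [1], neither includes the distance from the Bellman target to the class.

**Definition 1 (Extrapolation).** *Let $\rho\in(0,\infty]$. The classes are $(\rho,\Delta)$-extrapolating if, for all $t$, $\theta\in\Theta$ and $h\in\mathcal F_t$,*

$$\|h-Q_{t,\theta}\|_t\le\rho\quad\Longrightarrow\quad\|h-Q_{t,\theta}\|_\infty\le\Delta .$$

For example, a linear class that contains the true values and satisfies $\|h\|_\infty\le K\|h\|_t$ is $(\frac1{2K},\frac12)$-extrapolating. A class lying within $\Delta$ of the true values is $(\infty,\Delta)$-extrapolating, however ill-conditioned it is. Neither property bounds concentrability.

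**Theorem 1.** *Suppose that the classes are $(\rho,\Delta)$-extrapolating with $\Delta\le2$, and set*

$$\Gamma=\begin{cases}(1-\Delta)^{-3},&\Delta<1,\\ T^3\exp\big(4(\Delta-1)^4T\big),&1\le\Delta\le2.\end{cases}$$

*Let $\hat\theta\in\Theta$ and $\varepsilon\ge\max\{\varepsilon(\theta^*),\varepsilon(\hat\theta)\}$ satisfy $\hat{\mathcal E}(\hat\theta)\le3\hat{\mathcal E}(\theta^*)+\varepsilon^2$. There is an absolute constant $C$ such that, if $C\Gamma\varepsilon^2\le\rho^2$, then*

$$\max\big\{\mathcal E(\hat\theta),\ \hat{\mathcal E}(\hat\theta),\ \hat{\mathcal E}(\theta^*)\big\}\le C\Gamma\varepsilon^2 .$$

Pinsker's inequality gives $\|D(\theta^*)\|_2\le T\sup\|g\|_2\sqrt{2\hat{\mathcal E}(\theta^*)}$, so the true reward also nearly solves the estimating equation of [1]. The condition on $\hat\theta$ is met by maximizing held-out likelihood, which requires no knowledge of $\mathcal P$.

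**Corollary 2.** *Let $\|g\|_2\le1$, and let $\Theta$ lie in the ball of radius $B\ge1$. Let each $\mathcal F_t$ be a compact convex set of functions bounded by $B$, contained in a $p$-dimensional linear space and containing $Q_{t,\theta}$ for all $\theta\in\Theta$. Assume $(\rho,\Delta)$-extrapolation with $\Delta\le2$.*

*Run Algorithm 1 on a $1/n$-net of $\Theta$ with at most $(3Bn)^d$ points. Let $\hat\theta$ be the net point whose fitted policy has the highest likelihood on $n$ further demonstrations. For an absolute constant $C$ and any $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\mathcal E(\hat\theta)+\hat{\mathcal E}(\hat\theta)\le C\,\Gamma\,T^2B^2\,\frac{(p+d)\log(3Bn)+\log(2T/\beta)}n,$$

*provided that the right-hand side is at most $\rho^2$.*

The exponential factor above the threshold is necessary.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1]$, $\delta^4T\ge C\log T$, and*

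$$T^2\le n\le\exp(\delta^4T/16000).$$

*There is a $\theta$-MDP with two actions and at most three states per step that satisfies the assumptions of Corollary 2 with $d=p=1$, $B=4T$, $\rho=\frac12$ and $\Delta=1+\delta$. Under every policy, the law of $X_t$ has density at most 22 relative to the demonstrator's. With probability at least $2/5$, Algorithm 1 on $n$ demonstrations has both of the following properties:*

1. *$\mathcal E(\theta)+\hat{\mathcal E}(\theta)\ge c$ for every $\theta\in\Theta$.*
2. *$D$ has exactly one zero $\tilde\theta$ in $\Theta$, and $\mathcal E(\tilde\theta)\ge c$.*

The first property rules out the conclusion of Theorem 1 for every outer loop. In this example the proof of Corollary 2 gives $\varepsilon^2=O(T^4\log(nT)/n)$. Taking the largest permitted $n$ shows that $\Gamma$ must be $\exp(\Omega(\delta^4T))$. Hence the amplification is polynomial in $T$ if and only if

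$$\Delta\le1+O\big((\log T/T)^{1/4}\big).$$

## 3 Error Amplification above One Nat

The mechanism is visible at a single state with two equally likely actions $a=\pm1$. An error $R(\cos\omega+a\sin\omega)$ has $L^2$ norm $R$. The soft maximum turns it into

$$R\cos\omega+\log\cosh(R\sin\omega)=R\Big(1+\tfrac12(R-1)\omega^2+O(\omega^4)\Big).$$

For small $\omega$, the norm shrinks if $R<1$ and grows if $R>1$.

To repeat the gain, the regressions must rotate the error back through the angle $\omega$. Doing so in $M$ small projections loses only a fraction of about $\omega^2/(2M)$. With $R-1$ and $\omega$ of order $\delta$, and $M$ of order $1/\delta$, the net gain is of order $\delta^3$ per $M$ steps. We spend this gain on spreading the error over a set of growing probability, so that its height never exceeds $1+\delta$.

**Parameters.** Let $\omega=\delta/4$, $M=\lceil10/\delta\rceil$, $\mu=\delta^4/4000$ and $\gamma=e^{-\mu}$. For $j=0,\dots,M$, let

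$$\omega_j=\omega\Big(1-\frac jM\Big),\qquad R_j=\frac{1+\delta/2}{(\gamma^2\cos(\omega/M))^j}.$$

Take $\Theta=[0,4]$ and $\theta^*=3$. Write $\operatorname{sig}(u)=1/(1+e^{-u})$ and $p_t=\operatorname{sig}(3)\gamma^{t-2}$. Let $\tau$ be the first $t\ge2$ with $np_t\le(T/100)^2$.

**Entry.** There is one state at time 1, with $g=\mathbf 1\{a=+1\}$. Action $+1$ leads to an *active* state carrying a uniformly random bit $b\in\{\pm1\}$. Action $-1$ leads to the *inactive* state. Set $\mathcal F_1=\{c\,\mathbf 1\{a=+1\}:|c|\le4T\}$.

**Chain.** For $2\le t\le\tau$, we set $g=0$. Time $t$ has a phase $j(t)\in\{0,\dots,M\}$ that increases cyclically, with $j(\tau)=M$. At an active state the updated bit is $b'=a$ in phase 0 and $b'=b$ otherwise. For $t<\tau$, the next state is active with bit $b'$ with probability $\gamma$, and inactive otherwise. Inactive states remain inactive. Set $\mathcal F_t=\{c\phi_t:|c|\le1\}$, where

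$$\phi_t=R_{j(t)}\big(\cos\omega_{j(t)}+b'\sin\omega_{j(t)}\big)\,\mathbf 1\{\text{active}\}.$$

**Noise.** After time $\tau$, every state moves to an independent fair sign $S$ and stays there until time $T$, with $g=S$. For these times set $\mathcal F_t=\{cS:|c|\le4T\}$.

The true action values in the three parts are $\theta\mathbf 1\{a=+1\}$, $0$ and $\theta(T-t+1)S$. All belong to their classes. The demonstrator acts uniformly after time 1 and is active at time $t$ of the chain with probability $p_t$.

## 4 Discounted Problems

The same argument determines the worst-case basin of soft fitted Q-iteration under ideal weighting. Consider an MDP with discount $\gamma<1$ and bounded soft-optimal action values $Q^*$. Let $\zeta$ be a stationary state-action law of the soft-optimal policy, and let $\Pi$ be the $L^2(\zeta)$ projection onto a closed convex class $\mathcal F\ni Q^*$. The iteration is

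$$h\leftarrow\Pi\big(r+\gamma\mathcal P\operatorname{soft\,max}h\big).\tag{3}$$

Call $\Delta$ *safe* if (3) converges to $Q^*$ in $L^2(\zeta)$ from every $h\in\mathcal F$, for every such problem with $\sup_{h\in\mathcal F}\|h-Q^*\|_\infty\le\Delta$. Let $\Delta_\gamma$ be the supremum of the safe values.

**Theorem 4.** *If $0<\log(1/\gamma)\le1/4000$, then*

$$1+\big(\log\tfrac1\gamma\big)^{1/4}\le\Delta_\gamma\le1+8\big(\log\tfrac1\gamma\big)^{1/4}.$$

Thus the safe radius tends to exactly one nat as the effective horizon grows. At other temperatures, all these radii are multiplied by the temperature.

## 5 Discussion

The closest earlier work is that of van der Laan and Kallus [5]. They show that weighting by the stationary law of the soft-optimal policy gives local convergence of soft fitted Q-iteration without Bellman completeness. This extends the on-policy argument of Tsitsiklis and Van Roy [4], which we also use. To our knowledge, the sharp horizon-independent radius, the fourth-power law beyond it, and the resulting guarantee for the reward are new.

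Divergence of fitted value iteration is classical [6], and realizability with coverage is known to be insufficient for offline reinforcement learning [7, 8]. Those constructions rely on data that are not generated by the policy being evaluated or sought. In Theorem 3 the data come from precisely that policy.

For IOC, Schlaginhaufen and Kamgarpour [9] obtain fast statistical rates with exact soft values. Another approach estimates the demonstrator's policy first and then solves policy evaluation problems [10, 11]. Behavior cloning has guarantees without concentrability [12], but it does not estimate $\theta$.

Two proof devices have precedents elsewhere. Absorbing a quadratic term under a sup-norm smallness condition is familiar from quadratic backward stochastic differential equations [13]. Rotating a vector almost without loss through many projections is a standard device in Hilbert space; see, for example, [14].

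Our results have the following limits. The upper bounds need a well-specified demonstrator and convex classes, whereas [1] assumes neither. They select the reward by likelihood, and the search in Corollary 2 is exponential in $d$. We do not claim that every zero of $D$ is accurate when $\Delta<1$. The lower bound concerns the constrained least-squares backward pass and is not information-theoretic. Finally, the constants multiplying $(\Delta-1)^4T$ in the two bounds differ.

## A Proofs

We analyze one regression (Section A.1) and one soft maximum (Section A.2), and combine them to obtain the upper bounds (Section A.3). We then analyze the example (Section A.4) and the discounted case (Section A.5).

Fix $\theta$ and suppress it from the notation. Let $\varepsilon_t$ be the $t$-th summand of (2), and set

$$q_t=\hat Q_t-Q_t,\qquad v_t=\hat V_t-V_t,\qquad y_t=\tilde Q_t-Q_t=\mathcal Pv_{t+1}.$$

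Norms and expectations refer to the demonstrator at the appropriate time. The absolute constant $C$ may change from line to line. We write $G(u)=e^u-1-u$ and use that $G(u)/u^2$ is increasing.

Because the regression distributions are marginals of a single trajectory law, Jensen's inequality gives, for every convex $F$,

$$\mathbb EF(y_t(Z_t))\le\mathbb EF(v_{t+1}(X_{t+1})).\tag{4}$$

### A.1 Analysis of the Regression Step

We modify the square above the threshold:

$$\psi(u)=\begin{cases}u^2,&u\le1,\\2e^{u-1}-1,&u>1,\end{cases}\qquad\chi(u)=\psi(u)-u^2,\qquad\mathcal N(h)=\big(\mathbb E\psi(h)\big)^{1/2}.$$

Both $\psi$ and $\chi$ are nonnegative, convex and twice continuously differentiable. Since $\psi''\ge\psi'$, the function $\psi\circ\log$ is convex too. Moreover, $\chi'(u)=2G((u-1)_+)$ and $\|h\|\le\mathcal N(h)$.

**Lemma 5.** *We have $\|q_t\|\le\|y_t\|+\varepsilon_t$. If $\|q_t\|_\infty\le1+\delta$ with $\delta\in[0,1]$, then, for either choice of sign,*

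$$\mathcal N(\pm q_t)\le e^{\delta^4}\big(\mathcal N(\pm y_t)+\sqrt2\,\varepsilon_t\big).$$

*Proof.* Drop the time index and let $z=\Pi\tilde Q-\Pi Q$. Projection onto a closed convex set satisfies $\|z\|^2\le\langle z,y\rangle$, so $\|z\|^2+\|z-y\|^2\le\|y\|^2$. Also $\|q-z\|\le\varepsilon_t$. This proves the first claim. The triangle inequality in $L^2\times L^2$ further gives

$$\|q\|^2+\|q-y\|^2\le(\|y\|+\sqrt2\,\varepsilon_t)^2.\tag{5}$$

By convexity,

$$\chi(q)\le\chi(y)+\chi'(q)(q-y)\le\chi(y)+(q-y)^2+\tfrac14\chi'(q)^2.$$

The last term vanishes unless $q>1$, in which case $\psi(q)\ge1$. It is therefore at most $G(\delta)^2\psi(q)\le0.52\,\delta^4\psi(q)$. Add $q^2$, take expectations and use (5):

$$(1-0.52\,\delta^4)\,\mathcal N(q)^2\le(\|y\|+\sqrt2\,\varepsilon_t)^2+\mathbb E\chi(y)\le\big(\mathcal N(y)+\sqrt2\,\varepsilon_t\big)^2.$$

Finally, $(1-0.52\,\delta^4)^{-1/2}\le e^{\delta^4}$. The same argument applies to $(-q,-y)$. $\square$

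*Remark 1.* The correction $\chi$ has size $\delta^3$, so comparing $\psi$ directly with the square would give only the power 3. The residual term in (5) is what yields the power 4.

### A.2 Analysis of the Soft Maximum

Fix a time and a state, and suppose that $|q(a)|\le\Delta\le2$ for all $a$. Let $\mathbb E_*$ denote the average over $a\sim\pi^*$. Put $\kappa=\mathrm{KL}(\pi^*\|\pi_\theta)$ and $\hat\kappa=\mathrm{KL}(\pi^*\|\hat\pi)$. The definitions give

$$e^v=\mathbb E_{\pi_\theta}e^q,\qquad e^{-v}=\mathbb E_{\hat\pi}e^{-q},\qquad s\triangleq\log\frac{\pi_\theta}{\hat\pi}=v-q.\tag{6}$$

In particular, $|v|\le\Delta$ and $|s|\le4$.

**Lemma 6.** *If $\theta=\theta^*$, then*

$$v^2+2(1-\Delta)\hat\kappa\le\mathbb E_*q^2,\qquad\psi(v)\le\mathbb E_*\psi(q),\qquad\hat\kappa\le2\,\mathbb E_*q^2.$$

*Proof.* Here $e^v=\mathbb E_*e^q$ and $\hat\kappa=v-\mathbb E_*q$. The function $F(u)=u^2+2(1-\Delta)u$ satisfies $F''\ge F'$ for $u\le\Delta$, so $F\circ\log$ is convex on $(0,e^\Delta]$. Jensen's inequality for $F\circ\log$ and for $\psi\circ\log$ gives the first two claims. For the third, $\hat\kappa\le\mathbb E_*G(q)$, and $G(u)\le2u^2$ for $u\le2$. $\square$

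At other rewards the demonstrations are off-policy for $\pi_\theta$. They are nevertheless nearly on-policy for $\hat\pi$ whenever its likelihood is high, so we use the second identity in (6).

**Lemma 7.** *For any $\theta$, with $\sigma^2=\mathbb E_*s^2$, the following hold.*

*(a) $\kappa\le C(\sigma^2+\hat\kappa)$.*

*(b) If $\Delta<1$, then $v^2+\frac{1-\Delta}2\sigma^2\le\mathbb E_*q^2+\frac{C\hat\kappa}{1-\Delta}$.*

*(c) $\sqrt{\psi(-v)}\le\sqrt{\mathbb E_*\psi(-q)}+3\sqrt{\hat\kappa}$.*

*Proof.* Let $u=\log(\hat\pi/\pi^*)$. Then $\mathbb E_*G(u)=\hat\kappa$ and $\mathbb E_*[e^u(e^s-1)]=0$. Hence

$$\kappa-\hat\kappa=-\mathbb E_*s=\mathbb E_*G(s)+\mathbb E_*[(e^u-1)(e^s-1)].$$

We have $|e^u-1|\le\sqrt{2G(u)}+G(u)$. For $u\ge0$ this follows from $G(u)\ge u^2/2$, and for $u<0$ from $G(u)\ge(1-e^u)^2/2$. Since $|s|\le4$, the Cauchy–Schwarz inequality gives

$$\kappa-\hat\kappa\le\mathbb E_*G(s)+C(\sigma\sqrt{\hat\kappa}+\hat\kappa).\tag{7}$$

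Together with $G(s)\le Cs^2$, this proves (a).

For (b), expand $q=v-s$ to obtain

$$\mathbb E_*q^2=v^2+\sigma^2+2v(\kappa-\hat\kappa).$$

If $v\ge0$, the last term is at least $-2\hat\kappa$, which suffices. If $v<0$, then $s\le\Delta-|v|\in[0,1)$. Since $G(b)/b^2\le1/(2(1-b))$ on $[0,1)$,

$$2|v|\,\mathbb E_*G(s)\le\frac{|v|}{1-\Delta+|v|}\,\sigma^2\le\Delta\sigma^2.$$

By (7), $\mathbb E_*q^2\ge v^2+(1-\Delta)\sigma^2-C(\sigma\sqrt{\hat\kappa}+\hat\kappa)$. The arithmetic–geometric mean inequality now gives (b).

For (c), Jensen's inequality and (6) give $\psi(-v)\le\mathbb E_{\hat\pi}\psi(-q)$. As $\psi\le9$ on $[-2,2]$, the triangle inequality gives

$$\sqrt{\mathbb E_{\hat\pi}\psi(-q)}\le\sqrt{\mathbb E_*\psi(-q)}+3\big\|\sqrt{\hat\pi}-\sqrt{\pi^*}\big\|_2.$$

The square of the last norm is at most $\hat\kappa$. $\square$

### A.3 Analysis of the Backward Pass

*Proof of Theorem 1.* Write $k_t=\mathbb E\hat\kappa_t$, so that $\sum_tk_t=\hat{\mathcal E}(\theta)$. Each case below is a backward induction. At time $t$ we first use Lemma 5 and (4) to get

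$$\|q_t\|\le\|v_{t+1}\|+\varepsilon_t,\tag{8}$$

which requires no pointwise bound. In each case, the induction hypothesis bounds the square of (8) by an absolute multiple of $\Gamma\varepsilon^2$, and hence by $\rho^2$. Definition 1 then gives $\|q_t\|_\infty\le\Delta$, so the remaining lemmas apply at time $t$.

**Case $\Delta<1$.** At $\theta^*$, define $J_t\ge0$ by $J_t^2=\|v_t\|^2+2(1-\Delta)\sum_{i\ge t}k_i$. Lemma 6 and (8) give $J_t\le J_{t+1}+\varepsilon_t$. Thus $J_t\le\sum_{i\ge t}\varepsilon_i$ and

$$\hat{\mathcal E}(\theta^*)\le\frac{\varepsilon^2}{2(1-\Delta)},\qquad\hat{\mathcal E}(\hat\theta)\le\frac{3\varepsilon^2}{1-\Delta}.$$

At $\hat\theta$, set $J_t^2=\|v_t\|^2+\frac{1-\Delta}2\sum_{i\ge t}\mathbb E\sigma_i^2$. Lemma 7(b) and (8) give $J_t^2\le(J_{t+1}+\varepsilon_t)^2+Ck_t/(1-\Delta)$. By induction,

$$J_t\le\sum_{i\ge t}\varepsilon_i+\Big(\frac C{1-\Delta}\sum_{i\ge t}k_i\Big)^{1/2}\le\frac{C\varepsilon}{1-\Delta}.$$

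Therefore $\sum_t\mathbb E\sigma_t^2\le C\varepsilon^2/(1-\Delta)^3$. Lemma 7(a) gives the same bound on $\mathcal E(\hat\theta)$.

**Case $\Delta=1+\delta\in[1,2]$.** At $\theta^*$, Lemma 6, Lemma 5 and (4) give

$$\mathcal N(v_t)\le\mathcal N(q_t)\le e^{\delta^4}\big(\mathcal N(v_{t+1})+\sqrt2\,\varepsilon_t\big).$$

Hence $\mathcal N(v_t)$ and $\|q_t\|$ are at most $\sqrt2e^{\delta^4T}\varepsilon$. By the last claim of Lemma 6, $\hat{\mathcal E}(\theta^*)\le4Te^{2\delta^4T}\varepsilon^2$. Consequently $\hat{\mathcal E}(\hat\theta)\le13Te^{2\delta^4T}\varepsilon^2$.

At $\hat\theta$, we use Lemma 7(c) and Minkowski's inequality in place of Lemma 6:

$$\mathcal N(-v_t)\le e^{\delta^4}\big(\mathcal N(-v_{t+1})+\sqrt2\,\varepsilon_t\big)+3\sqrt{k_t}.$$

Thus $\|v_t\|$ and $\|q_t\|$ are at most

$$e^{\delta^4T}\Big(\sqrt2\,\varepsilon+3\sqrt{T\hat{\mathcal E}(\hat\theta)}\Big)\le CTe^{2\delta^4T}\varepsilon.$$

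Since $\mathbb E\sigma_t^2\le2\|v_t\|^2+2\|q_t\|^2$, Lemma 7(a) gives $\mathcal E(\hat\theta)\le CT^3e^{4\delta^4T}\varepsilon^2$. $\square$

*Proof of Corollary 2.* Let $\ell=(p+d)\log(3Bn)+\log(2T/\beta)$. We first apply the standard argument for least squares over a convex class [15]. Each $\mathcal F_t$ has a sup-norm $1/n$-net with at most $(3Bn)^p$ elements.

Fix net points $h\in\mathcal F_t$, $h'\in\mathcal F_{t+1}$ and $\theta$, taking $h'=0$ if $t=T$. Define

$$Y=r_\theta(Z_t)+\operatorname{soft\,max}h'(X_{t+1},\cdot),\qquad h^\circ=\Pi_t\mathbb E[Y|Z_t],\qquad\xi=(h-Y)^2-(h^\circ-Y)^2.$$

Convexity gives $\mathbb E\xi\ge\|h-h^\circ\|^2$. Also $|\xi|\le6B|h-h^\circ|\le12B^2$, so $\mathbb E\xi^2\le36B^2\mathbb E\xi$. Bernstein's inequality and a union bound show that, with probability at least $1-\beta/2$, the sample mean $\bar\xi$ satisfies

$$\mathbb E\xi\le2\bar\xi+CB^2\ell/n$$

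for all times and net points. For the points nearest to $\hat Q_t$ and $\hat Q_{t+1}$, empirical optimality gives $\bar\xi\le CB/n$. The soft maximum and $\Pi_t$ are nonexpansive, so $\|\hat Q_t-\Pi_t\tilde Q_t\|^2\le CB^2\ell/n$.

For the pass at $\theta^*$, use the functions computed at its nearest net point. This adds at most $1/n$ to each summand of (2). All relevant total errors are therefore at most $CTB\sqrt{\ell/n}$.

For selection, condition on the first sample and let $\xi_\theta=\sum_t\log(\pi_t^*/\hat\pi_{t,\theta})(A_t|X_t)$. Then $|\xi_\theta|\le4BT$ and $\mathbb Ee^{-\xi_\theta}=1$. Since $G(-u)\ge u^2/(2+|u|)$,

$$\hat{\mathcal E}(\theta)=\mathbb E\xi_\theta=\mathbb EG(-\xi_\theta)\ge\frac{\mathbb E\xi_\theta^2}{2+4BT}.$$

By Bernstein's inequality, with probability at least $1-\beta/2$, every held-out mean is within $\hat{\mathcal E}(\theta)/2+CBT\ell/n$ of $\hat{\mathcal E}(\theta)$. Hence $\hat{\mathcal E}(\hat\theta)\le3\hat{\mathcal E}(\theta^*)+CBT\ell/n$. Apply Theorem 1 with $\varepsilon^2=CT^2B^2\ell/n$. $\square$

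### A.4 Analysis of the Example

Let $w_t=\operatorname{soft\,max}\phi_t$. The next lemma shows that an error $\phi_{t+1}$ more than sustains the error $\phi_t$.

**Lemma 8.** *On active states, $\phi_t$ and $w_t$ take values in $[0.7,1+\delta]$. For $2\le t<\tau$,*

$$\mathbb E[\phi_t(Z_t)\,w_{t+1}(X_{t+1})]\ge\gamma^{-1}\,\mathbb E[\phi_t(Z_t)^2].$$

*Proof.* Use $-\log\cos u\le u^2$ on $[0,1]$ and $10/\delta\le M\le12/\delta-1$ to obtain

$$\log\frac{R_M}{\gamma^2R_0}\le2(M+1)\mu+\frac{\omega^2}M\le\frac{\delta^3}{160}+\frac{\delta^3}{160}=\frac{\delta^3}{80}.\tag{9}$$

On active states, therefore,

$$0.7\le\cos\tfrac14-\sin\tfrac14\le\phi_t\le(1+\tfrac\delta2)(1+\tfrac\delta4)e^{\delta/80}\le1+\delta.$$

The soft maximum preserves these bounds.

Next use $\log\cosh u\ge u^2/2-u^4/12$, $\sin^2\omega\ge\omega^2-\omega^4/3$ and $R_0\le3/2$. They give

$$\cos\omega+\frac{\log\cosh(R_0\sin\omega)}{R_0}\ge1+\frac{\delta\omega^2}4-0.54\,\omega^4\ge1+0.0135\,\delta^3\ge e^{\delta^3/80}.$$

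Combining this with (9),

$$R_0\cos\omega+\log\cosh(R_0\sin\omega)\ge R_M/\gamma^2.\tag{10}$$

Now condition on being active at a time of phase $j$. The bit $b'$ is uniform, so the conditional mean of $\phi_t^2$ is $R_j^2$.

If $j<M$, then $\phi_{t+1}$ does not depend on the action. The conditional mean of $\phi_tw_{t+1}$ is then $\gamma R_jR_{j+1}\cos(\omega/M)=R_j^2/\gamma$.

If $j=M$, then $\phi_t=R_M$, and on active states $w_{t+1}$ equals the left side of (10). The conditional mean is then at least $R_M^2/\gamma$. $\square$

*Proof of Theorem 3.* Taking $C$ large ensures that $T$ exceeds any required absolute constant. The bounds $T^2\le n\le e^{\mu T/4}$ give

$$2<\tau\le T/2,\qquad\tfrac12(T/100)^2\le np_\tau\le(T/100)^2.$$

**The assumptions hold.** Realizability was checked in Section 3. In the chain, Lemma 8 gives extrapolation for every $\rho$. In the other classes, the sup norm is at most twice the $L^2$ norm, which gives extrapolation with $\rho=\frac12$.

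Under the demonstrator, the inactive state has probability at least $1-\operatorname{sig}(3)>1/22$. Each active state has probability $p_t/2$, compared with at most $\gamma^{t-2}$ under any policy. At all other times the state law does not depend on the policy. This proves the density bound.

**Noise creates the error.** For $t>\tau$, the targets are noiseless and belong to the class, so the regressions are exact. Let $m$ be the number of demonstrations active at time $\tau$, and let $\bar S$ be the mean of their signs. The fitted coefficient at time $\tau$ is $\theta(T-\tau)\bar S/R_M$, clipped to $[-1,1]$. If $\bar S\ge4/T$, it equals 1 for every $\theta\ge1$.

With probability at least $0.99$, we have $(T/200)^2\le m\le(T/50)^2$. Given such an $m$, it suffices that the sum of the $m$ signs be at least $0.08\sqrt m$. By the central limit theorem, this has probability at least $0.45$ once $T$ is large.

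**The error persists.** For $2\le t<\tau$, define

$$U_t=\phi_t(Z_t)\big(w_{t+1}(X_{t+1})-\phi_t(Z_t)\big).$$

Lemma 8 gives $\mathbb EU_t\ge\mu p_t$, $|U_t|\le4$ and $\mathbb EU_t^2\le16p_t$. By Bernstein's inequality,

$$\mathbb P\Big\{\sum_{i=1}^nU_t^{(i)}\le0\Big\}\le\exp(-\mu^2np_t/40).$$

Since $np_t\ge T^2/20000$ and $\delta^4T\ge C\log T$, these probabilities sum to at most $0.01$.

If the sample sum is positive and $\hat Q_{t+1}=\phi_{t+1}$, the unconstrained least-squares coefficient at time $t$ exceeds 1. Hence $\hat Q_t=\phi_t$. With probability at least $0.99\cdot0.45-0.01>2/5$, we conclude that $\hat Q_{2,\theta}=\phi_2$ simultaneously for all $\theta\in[1,4]$.

**The reward is biased.** Work on this event. The fitted logit of action $+1$ at time 1, denoted $\hat c(\theta)$, is $\theta$ plus the sample mean of $\hat V_{2,\theta}$ over the active demonstrations. By Lemma 8, there is a number $W\in[0.7,2]$, independent of $\theta$, such that

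$$\hat c(\theta)=\theta+W\quad\text{for }\theta\ge1,\qquad\hat c(\theta)<3\quad\text{for }\theta<1.$$

Let $K(u)$ be the KL divergence from $\mathrm{Bernoulli}(\operatorname{sig}(3))$ to $\mathrm{Bernoulli}(\operatorname{sig}(u))$. Then

$$\mathcal E(\theta)=K(\theta),\qquad\hat{\mathcal E}(\theta)\ge K(\hat c(\theta)),\qquad D(\theta)=\operatorname{sig}(\hat c(\theta))-\operatorname{sig}(3).$$

For every $\theta$, at least one of $\theta$ and $\hat c(\theta)$ is at distance at least $0.35$ from 3. This proves the first claim with $c=\min\{K(2.65),K(3.35)\}$. The only zero of $D$ is $\tilde\theta=3-W\in[1,2.3]$, which proves the second. $\square$

### A.5 Analysis of the Discounted Iteration

*Proof of Theorem 4.* For the lower bound, let $\Delta=1+\delta$ with $\delta\ge0$ and $\delta^4<\log(1/\gamma)$. Let $q$ and $q'$ be the errors of consecutive iterates, and let $v$ be the soft maximum error corresponding to $q$.

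The function $\psi''$ is nondecreasing and $\psi(0)=\psi'(0)=0$. Hence $\psi(\gamma u)\le\gamma^2\psi(u)$ for $u\ge0$, and equality holds for $u\le0$. Stationarity gives the analogue of (4). Lemma 5 with zero error and Lemma 6 therefore yield

$$\mathcal N(q')\le e^{\delta^4}\mathcal N(\gamma\mathcal Pv)\le\gamma e^{\delta^4}\mathcal N(v)\le\gamma e^{\delta^4}\mathcal N(q).$$

Since $\gamma e^{\delta^4}<1$, the iteration converges.

For the upper bound, take $\delta=(4000\log(1/\gamma))^{1/4}\le1$, so that the discount equals the parameter $\gamma$ of Section 3. Use states $(j,b)$ with a cyclic phase, the same bit updates, zero rewards and no inactive state. Then $Q^*=0$ and the uniform state-action law is stationary.

Let $\phi=R_j(\cos\omega_j+b'\sin\omega_j)$. Let $\mathcal F$ consist of the functions equal to $c_j\phi$ in phase $j$, with $|c_j|\le1$. This class contains $Q^*$ and lies within $1+\delta$ of it.

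The projection separates over phases, and discounting plays the role of the survival probability in Lemma 8. Starting from $\phi$, every unconstrained coefficient is thus at least $1/\gamma$ and is clipped to 1. So $\phi\ne Q^*$ is a fixed point of (3), and no radius of at least $1+\delta$ is safe. Finally, $4000^{1/4}<8$. $\square$
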